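# What Should Replace the Likelihood Ratio in LAWS? Minimax Weights for Spatial Multiple Testing with Unknown Signal Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The LAWS procedure is derived from an oracle rule by keeping the local sparsity level $\pi(s)$ and substituting the p-value for the unknown likelihood ratio. This article asks which substitute is best. For independent tests with known $\pi(s)$, we study the worst-case number of true discoveries lost to an oracle that knows the alternative at every location.

We first fix the expected number $B$ of false positives. For closed classes of concave p-value distributions that contain arbitrarily strong signals and satisfy a monotonicity condition, an explicit transform of the p-value is minimax among all procedures, up to a factor $1-B^{-1/2}$.

We then fix the marginal false discovery rate and consider Gaussian signals with polynomially small $\pi(s)$. With $\phi$ the standard normal density, the minimax loss is asymptotic to
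$$\frac{\phi(0)}{e}\sum_s\frac{\pi(s)}{\sqrt{2\log\{1/\pi(s)\}}}$$
for one-sided alternatives, and to twice this for two-sided alternatives. It is attained by weights proportional to $\pi(s)/\sqrt{\log\{1/\pi(s)\}}$, and in general not by the LAWS weights. Under conditions on signal strength, smoothness and bandwidth, it is also attained when $\pi(s)$ is estimated by screening.

**Keywords:** false discovery rate; least favorable prior; minimax regret; p-value weighting; structured multiple testing

## 1 Introduction

### 1.1 The information that LAWS leaves out

A spatial testing problem has two unknown fields: the frequency $\pi(s)$ of signals at location $s$, and their density $f_s$. If both are known, the optimal rule for independent tests ranks locations by
$$w(s)\,\frac{f_s\{X(s)\}}{f_0\{X(s)\}},\qquad w(s)=\frac{\pi(s)}{1-\pi(s)},\tag{1.1}$$
where $X(s)$ is the observation and $f_0$ is the null density (Cai, Sun and Wang, 2019).

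The second field is much harder to estimate than the first. The locally adaptive weighting and screening (LAWS) procedure of Cai, Sun and Xia (2022) therefore replaces the likelihood ratio in (1.1) by the reciprocal of the p-value $p(s)$. Its authors compare the result with the Benjamini–Hochberg (BH) procedure and leave open how much information the substitution loses.

Any decreasing function of the p-value could have been used in place of $1/p$. At a single location all such functions give the same tests. Across locations they differ, because the function determines how prior odds are traded against evidence. We ask which function should be used, and whether any procedure, of this form or not, can give a better guarantee.

### 1.2 The main idea in our approach

Suppose that a rule rejects when $p(s)\le t$, and that the non-null p-value has distribution function $G$ in a class $\mathcal G$. An oracle can set its thresholds near zero wherever signals are very strong, which frees its whole allowance of false positives. By using a threshold $u$ at $s$, it spends $\{1-\pi(s)\}u$ false positives and gains $\pi(s)\{G(u)-G(t)\}$ true positives. Its best rate of exchange is $w(s)\Lambda(t)$, where
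$$\Lambda(t)=\sup_{G\in\mathcal G}\ \sup_{t\le u\le1}\frac{G(u)-G(t)}{u}.\tag{1.2}$$
The natural defense is to make this rate equal at all locations. That amounts to replacing the likelihood ratio in (1.1) by $\Lambda\{p(s)\}$.

### 1.3 Connection to existing works and our contributions

Optimal weights are known when the alternatives are given (Spjøtvoll, 1972; Roeder and Wasserman, 2009; Roquain and van de Wiel, 2009), have a known prior (Dobriban et al., 2015), or can be learned within large groups (Durand, 2019). Hu et al. (2010) used odds weights for grouped hypotheses. For sparse Gaussian sequences without side information, Neuvial and Roquain (2012) give rates for the excess classification risk of BH, and Abraham et al. (2024) determine the limit of the minimax testing risk; see also Ghosh (2026).

Here the alternative may change arbitrarily from one location to the next. In the sparse Gaussian problem we go beyond the limiting power to the sharp constant of the next term. Our results, all for independent locations, are as follows.

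1. At a fixed number of expected false positives, Theorem 1 determines the minimax regret for arbitrary classes of alternatives, up to an explicit error. Under the conditions of Section 3.2, Theorem 2 shows that (1.2) solves the problem. For the class of all concave $G$ it returns LAWS, provided the thresholds are at most $1/2$. For Gaussian signals it returns a different rule.
2. At a fixed marginal false discovery rate (FDR), for polynomially sparse Gaussian signals, Theorem 3 gives the sharp minimax regret and weights that attain it. It also gives the sharp regret of LAWS, which answers the question of information loss in this model.
3. Theorem 4 attains the minimax regret with the LAWS estimator of $\pi(s)$, under Condition (A2) below.

Several ingredients are borrowed. Minimax regret is due to Savage (1951), and Li and Dong (2026) use it in multiple testing with marginal tests as the benchmark. Reducing a compound problem to a separable one by a product prior goes back to Robbins (1951). Roeder and Wasserman (2009) single out effects with power one half as those that matter for weighting, and such effects appear in our least favorable priors. Worst-case transforms of p-values have been used to bound Bayes factors (Edwards et al., 1963; Sellke et al., 2001). The constant $1/4$ in Corollary 1 comes from the same kind of concavity argument as the efficiency loss in Johari and Tsitsiklis (2004).

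### 1.4 Organization

Section 2 sets up the problem. Section 3 treats a fixed number of false positives, and Section 4 a fixed FDR level. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Model and Problem Formulation

Let $S$ be a set of $m$ locations, and let the pairs $\{\theta(s),X(s)\}$ be independent. The indicator $\theta(s)$ of a signal equals one with probability $\pi(s)\in(0,1)$. The observation has density $f_0$ if $\theta(s)=0$, and an unknown density $f_s\in\mathcal F_s$ if $\theta(s)=1$. Densities are taken with respect to a $\sigma$-finite measure. We call $f=(f_s)$ a *configuration* and write $M=\sum_s\pi(s)$ for the expected number of signals.

A procedure $\delta\in\{0,1\}^S$ may depend on all observations, on $\pi$, and on external randomization. Its expected numbers of false and true positives are
$$\mathrm{EFP}_f(\delta)=E\sum_s\{1-\theta(s)\}\delta(s),\qquad \mathrm{ETP}_f(\delta)=E\sum_s\theta(s)\delta(s).$$
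A procedure is *separable* if it rejects at $s$ with probability $\psi_s\{X(s)\}$ for test functions $0\le\psi_s\le1$.

For $B>0$, the oracle knows $f$ and attains
$$T_B^*(f)=\sup\{\mathrm{ETP}_f(\delta):\mathrm{EFP}_f(\delta)\le B\}.$$
A procedure *has budget* $B$ if its EFP is at most $B$ at every configuration. Its regret is
$$\mathcal R_B(\delta)=\sup_f\{T_B^*(f)-\mathrm{ETP}_f(\delta)\}.$$
The minimax regret $\mathcal R_B^*$ is the infimum of $\mathcal R_B(\delta)$ over all procedures with budget $B$.

## 3 Minimax Ranking at a Fixed Budget

### 3.1 Arbitrary classes of alternatives

Define
$$U(B)=\min_{\lambda,\psi}\Big[\lambda B+\sum_s\sup_{f\in\mathcal F_s}\Big\{\int\big[\pi(s)f-\lambda\{1-\pi(s)\}f_0\big]_+-\pi(s)\int\psi_sf\Big\}\Big],\tag{3.1}$$
where $0\le\lambda\le M/B$ and $\psi$ ranges over separable rules with budget $B$. This is a convex program.

**Theorem 1.** *The minimum in (3.1) is attained, and any minimizing rule $\psi$ satisfies*
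$$U(B)-\frac{M}{\sqrt{2B}}\ \le\ \mathcal R_B^*\ \le\ \mathcal R_B(\psi)\ \le\ U(B).$$

Thus, once $\pi$ is known, pooling data across locations improves the worst case by at most a fraction $(2B)^{-1/2}$ of the signals. It remains to identify the best separable rule.

### 3.2 The minimax substitute for the likelihood ratio

Let the observations be p-values that are uniform under the null. Suppose that each non-null distribution function belongs to a class $\mathcal G$ of concave distribution functions on $[0,1]$. We assume that $\mathcal G$ is closed under pointwise limits on $(0,1]$. We also assume that it contains the *perfect signal* $G\equiv1$, which is the limit of increasingly strong signals.

**Theorem 2.** *Let $\Lambda$ be given by (1.2), and assume that $t\Lambda(t)$ is nondecreasing on $(0,t_0]$. Suppose that $\lambda>0$ and thresholds $t(s)\in(0,t_0]$ satisfy*
$$w(s)\Lambda\{t(s)\}=\lambda,\qquad s\in S.\tag{3.2}$$
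*Put $B=\sum_s\{1-\pi(s)\}t(s)$, and let $\delta^\Lambda$ reject when $p(s)\le t(s)$. Then*
$$\lambda B\,(1-B^{-1/2})\ \le\ \mathcal R_B^*\ \le\ \mathcal R_B(\delta^\Lambda)\ \le\ \lambda B.$$

The theorem holds for every $m$ and needs neither sparsity nor smoothness. The lower bound covers procedures that try to learn the alternatives from the data.

### 3.3 Two examples

**Corollary 1.** *For the class of all concave distribution functions, $\Lambda(t)=1/(4t)$ on $(0,1/2]$. Hence the LAWS rule $p(s)\le Bw(s)/M$ has regret at most $M/4$. If its thresholds are at most $1/2$, every procedure with budget $B$ has regret at least $(1-B^{-1/2})M/4$.*

So the reciprocal p-value is the right substitute when only concavity is known.

Now let $p=\bar\Phi(X)$, where $\bar\Phi=1-\Phi$ is the normal tail. Under the alternative let $X\sim N(\mu,1)$, with $\mu$ drawn from an arbitrary distribution on $[0,\infty]$. Write $y(t)=\bar\Phi^{-1}(t)$.

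**Corollary 2.** *This Gaussian class satisfies the assumptions of Theorem 2 with $t_0=\bar\Phi(1.5)\approx0.067$. For $t\le t_0$,*
$$\Lambda(t)=\max_{d\ge0}\frac{2\Phi(d/2)-1}{\bar\Phi\{y(t)-d\}}.\tag{3.3}$$
*Moreover, $t\Lambda(t)\sim\phi(0)/\{e\,y(t)\}$ as $t\to0$.*

**Remark 1.** The last statement says that $\Lambda(p)\sim e^{X^2/2-1}$. In both examples, then, $\Lambda$ is asymptotically proportional to the likelihood ratio maximized over the class. In the Gaussian case it differs from a multiple of $1/p$ by a factor $\{\log(1/p)\}^{-1/2}$. Solving (3.2) suggests dividing the LAWS weight by $\sqrt{\log\{1/\pi(s)\}}$. The next section proves that this correction is optimal.

## 4 Minimax FDR Analysis of Sparse Gaussian Signals

### 4.1 Setting and procedure

Let $X(s)\sim N(0,1)$ under the null. Under the alternative, $X(s)\sim N(\mu,1)$ with $\mu\sim Q_s$. We treat two cases together.

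- In the one-sided case, $j=1$, $Q_s$ is any distribution on $[0,\infty]$, and $p(s)=\bar\Phi\{X(s)\}$.
- In the two-sided case, $j=2$, $Q_s$ is any distribution on $[-\infty,\infty]$, and $p(s)=2\bar\Phi\{|X(s)|\}$.

An infinite mean gives an infinite observation and $p(s)=0$. The oracle and all competing procedures see $X$, including its signs. We let $m\to\infty$ under the following condition.

**(A1)** There are constants $0<b_1\le b_2<1$ such that $m^{-b_2}\le\pi(s)\le m^{-b_1}$ for all $s$.

Fix $\alpha\in(0,1)$ and put $\kappa=\alpha/(1-\alpha)$. The marginal FDR, $\mathrm{EFP}/(\mathrm{EFP}+\mathrm{ETP})$, is at most $\alpha$ exactly when $\mathrm{EFP}\le\kappa\,\mathrm{ETP}$. The oracle benchmark and the regret are now
$$T_\alpha^*(Q)=\sup\{\mathrm{ETP}_Q(\delta):\mathrm{EFP}_Q(\delta)\le\kappa\,\mathrm{ETP}_Q(\delta)\},$$
$$\mathcal R_\alpha(\delta)=\sup_Q\{T_\alpha^*(Q)-\mathrm{ETP}_Q(\delta)\}.$$
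A sequence of procedures is *marginally valid* if $\mathrm{EFP}_Q\le\kappa\,\mathrm{ETP}_Q+o(M)$ uniformly in $Q$. This includes every sequence whose marginal FDR is uniformly at most $\alpha+o(1)$.

Define
$$z(s)=\sqrt{2\log\{1/\pi(s)\}},\qquad Z=\sum_s\frac{\pi(s)}{z(s)},\qquad v^*(s)=\frac{\pi(s)}{z(s)Z},\qquad \rho^*=\frac{j\phi(0)}{e}Z.$$
We use the weighted BH procedure of Genovese et al. (2006). Its thresholds are capped at a fixed screening level $\tau\in(0,1)$, as in Li and Barber (2019).

> **Algorithm 1.** Given positive weights $v(s)$:
>
> 1. Let $\hat k$ be the largest $k\ge0$ for which at least $k$ locations satisfy $p(s)\le\min\{\alpha kv(s),\tau\}$.
> 2. Reject at the locations with $p(s)\le\min\{\alpha\hat kv(s),\tau\}$.

### 4.2 Theoretical properties with known sparsity

Call deterministic weights *regular* if $\sum_sv(s)=1$ and $Mv(s)/\pi(s)$ stays between two positive constants. Under (A1), both $v^*$ and $\pi/M$ are regular. With $\log_+=\max(\log,0)$, put
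$$\rho(v)=\phi(0)\max\Big\{\sum_s\frac{\pi(s)}{z(s)}\log_+\frac{j\,b(s)}{v(s)}:\ b\ge0,\ \sum_sb(s)=1\Big\}.\tag{4.1}$$

**Theorem 3.** *Assume (A1).*

*(a) Every marginally valid sequence of procedures has $\mathcal R_\alpha\ge\{1-o(1)\}\rho^*$.*

*(b) For regular weights $v$, Algorithm 1 has FDR at most $\alpha$, is marginally valid, and has $\mathcal R_\alpha=\rho(v)+o(\rho^*)$.*

*(c) For regular weights $v$,*
$$1+\sum_sv^*(s)\log\frac{v^*(s)}{v(s)}-o(1)\ \le\ \frac{\rho(v)}{\rho^*}\ \le\ \max_s\frac{v^*(s)}{v(s)}.$$

*In particular, the minimax regret among marginally valid procedures is $\{1+o(1)\}\rho^*$, and the weights $v^*$ attain it.*

The leading term does not depend on $\alpha$, and ignorance of the signs doubles it. Regular weights can be asymptotically minimax only if the Kullback–Leibler divergence in (c) tends to zero.

**Remark 2.** The proof of the regret formula in (b) also applies without the cap, and to weights $\{1+o(1)\}v$. It therefore covers the LAWS step-up rule with known sparsity, whose weights are $w/M=\{1+o(1)\}\pi/M$. The worst-case loss of LAWS is thus $\rho(\pi/M)+o(\rho^*)$. This is a fraction of order $(\log m)^{-1/2}$ of the signals, so LAWS has oracle power to first order, uniformly over all amplitudes.

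To second order, LAWS is minimax if $\max z/\min z\to1$, but not in general. For example, let $j=1$. Put half of the expected signals in a region with $\pi=m^{-0.1}$ and half in a region with $\pi=m^{-0.4}$. For $v=\pi/M$, the maximum of $v^*/v$ is $4/3$ and is attained throughout the first region. In (4.1), take $b$ proportional to $v$ on a subset of that region whose $v$-mass tends to $1/e$. Together with (c), this gives $\rho(v)/\rho^*\to4/3$.

### 4.3 Data-driven procedure

The screening estimator of Cai, Sun and Xia (2022) is
$$\hat\pi(s)=1-\frac1{1-\tau}\sum_{s'}K(s,s')\,I\{p(s')>\tau\},$$
where $K(s,\cdot)$ are deterministic nonnegative kernel weights that sum to one. Its mean is $K\pi^\tau$, where
$$\pi^\tau(s)=1-\frac{P\{p(s)>\tau\}}{1-\tau}\le\pi(s).$$
We truncate $\hat\pi$ to $[1/m,1/2]$ and run Algorithm 1 with
$$\hat v(s)\propto\frac{\hat\pi(s)}{\sqrt{\log\{1/\hat\pi(s)\}}},\qquad\sum_s\hat v(s)=1.\tag{4.2}$$

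**(A2)** For a constant $c_0>0$ we have $\pi^\tau\ge c_0\pi$. Moreover, uniformly in $s$,
$$\frac{(K\pi^\tau)(s)}{\pi^\tau(s)}\to1,\qquad\frac{\log m}{\pi(s)^2}\sum_{s'}K(s,s')^2\to0.$$

**Theorem 4.** *Along any sequence of models satisfying (A1) and (A2), Algorithm 1 with weights (4.2) satisfies*
$$\mathrm{FDR}\le\alpha+o(1),\qquad\mathrm{EFP}\le\kappa\,\mathrm{ETP}+o(M),\qquad T_\alpha^*(Q)-\mathrm{ETP}\le\{1+o(1)\}\rho^*.$$

**Remark 3.** The estimator need not be consistent for $\pi$, since its downward bias does not increase the bound. The bound also remains sharp. The proof of Theorem 3(a) uses only configurations with $\pi^\tau/\pi\to1$ uniformly, and these satisfy (A2) whenever its two limits hold with $\pi$ in place of $\pi^\tau$. One example is a regular lattice in $[0,1]^d$ with $\pi(s)=m^{-\beta(s)}$, where $\beta$ is Lipschitz with values in $(0,1/2)$, and a moving window of radius $(\log m)^{-2}$.

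## 5 Discussions

The least favorable amplitudes in our minimax lower bounds vary independently across locations. If the amplitudes are themselves smooth, a procedure that estimates them may do better.

Theorem 3(a) concerns the marginal FDR. The ordinary FDR allows a procedure to be conservative most of the time and occasionally reject everything. This leads to a different optimality problem (Heller and Rosset, 2021), which we do not treat.

The upper bounds in Section 3 use only marginal distributions. They therefore hold under arbitrary dependence when the benchmark is the best separable rule, such as (1.1). The regret against an oracle that also exploits dependence remains open.

## A Proofs of Main Results

Locations are written as subscripts. We begin with three standard facts.

**Lemma 1.**

*(a) For every procedure and configuration, some separable rule has the same EFP and ETP.*

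*(b) If the $f_s$ are drawn independently from finitely supported priors, the prior means of the EFP and ETP of any procedure equal their values at the configuration $\bar f_s=Ef_s$.*

*(c) If a p-value has concave non-null distribution function $G$, any test of size $u$ based on it has power at most $G(u)$.*

**Proof.** For (a), fix $X_s=x$ and average $\delta_s$ over the other observations and the randomization. These are independent of $(\theta_s,X_s)$, so the average $\psi_s(x)$ has the same error probabilities as $\delta_s$. For (b), after integrating out the prior the pairs $(\theta_s,X_s)$ are independent, with non-null densities $\bar f_s$. Part (c) is the Neyman–Pearson lemma. ∎

### A.1 Proof of Theorem 1

The set of admissible pairs $(\lambda,\psi)$ is convex, and it is compact when tests carry the weak-* topology. The objective is a supremum of continuous affine functions, so its minimum is attained. For any separable rule $\chi$ with budget $B$,
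$$\sum_s\pi_s\int\chi_sf_s\le\lambda B+\sum_s\int\{\pi_sf_s-\lambda(1-\pi_s)f_0\}_+.$$
By Lemma 1(a), this proves the upper bound. It also gives $U(B)\ge0$.

For the lower bound, let $\Pi=(\Pi_s)$ consist of finitely supported distributions on pairs $(f_s,\chi_s)$ of an alternative and a test. Draw the pairs independently and put
$$Y=\sum_s\pi_s\int\chi_sf_s\le M,\qquad W=\sum_s(1-\pi_s)\int\chi_sf_0,$$
$$H(\lambda,\psi;\Pi)=EY+\lambda(B-EW)-\sum_s\pi_s\int\psi_s\bar f_s.$$
The objective in (3.1) is $\sup_\Pi H$.

We use the following case of the minimax theorem of Fan (1953). Let a function on the product of a compact convex set and a convex set be affine in each argument and continuous in the first. Then $\min\sup=\sup\min$. Hence, for any $\epsilon>0$, some $\Pi$ satisfies
$$U(B)-\epsilon\le\min_{\lambda,\psi}H=EY-\frac MB(EW-B)_+-T_B^*(\bar f).\tag{A.1}$$
In particular, $EW\le B(2+\epsilon/M)$.

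Given the pairs, the oracle may use the tests $\chi_s\min(1,B/W)$. Therefore
$$T_B^*(f)\ge Y-\frac MB(W-B)_+.$$
The summands of $W$ are independent and lie in $[0,1]$, so $\operatorname{Var}W\le EW$ and
$$E(W-B)_+\le(EW-B)_++\tfrac12\sqrt{EW}.$$
By Lemma 1(b), a procedure with budget $B$ has prior mean ETP at most $T_B^*(\bar f)$. By (A.1), its regret is at least
$$U(B)-\epsilon-\frac M{2B}\sqrt{B(2+\epsilon/M)}.$$
Let $\epsilon\to0$. ∎

### A.2 Proof of Theorem 2

**Upper bound.** By Lemma 1(a) and (c), the oracle may be assumed to use thresholds $u_s$ with $\sum_s(1-\pi_s)u_s\le B$. By (1.2) and (3.2),
$$\pi_s\{G_s(u_s)-G_s(t_s)\}\le\pi_s\Lambda(t_s)u_s=\lambda(1-\pi_s)u_s.\tag{A.2}$$
Summing gives $\mathcal R_B(\delta^\Lambda)\le\lambda B$.

**Extremal alternatives.** Concave distribution functions are $(1/t)$-Lipschitz on $[t,1]$. Since $\mathcal G$ is closed, the supremum defining $\Lambda(t_s)$ is attained at some pair, which we now denote by $(G_s,u_s)$. As $\Lambda(t_s)>0$, we have $u_s>t_s$. Let $g_s$ be the left derivative of $G_s$ at $t_s$.

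For $0<t<t_s$, the definition of $\Lambda$ and the monotonicity assumption give
$$\frac{G_s(t_s)-G_s(t)}{u_s}\le\Lambda(t)-\Lambda(t_s)\le\frac{t_s-t}{t}\Lambda(t_s).$$
Letting $t\uparrow t_s$ yields $g_s\le u_s\Lambda(t_s)/t_s$. Concavity yields $g_s\ge u_s\Lambda(t_s)/(u_s-t_s)$. Hence
$$u_s\ge2t_s,\qquad \frac{t_s}{u_s}\le\frac{\Lambda(t_s)}{g_s}\le1.\tag{A.3}$$

**A least favorable prior.** By (A.3), there is $\gamma\in(0,1]$ such that the numbers $q_s=\gamma\Lambda(t_s)/g_s\in(0,1]$ satisfy $\sum_s(1-\pi_s)q_su_s=B$. Include each $s$ in a random set $A$ independently with probability $q_s$. Use the alternative $G_s$ on $A$ and the perfect signal elsewhere.

The averaged alternative $\bar G_s=q_sG_s+1-q_s$ is concave. For all $x\in[0,1]$,
$$\pi_s\{\bar G_s(x)-\bar G_s(t_s)\}\le\pi_sq_sg_s(x-t_s)=\gamma\lambda(1-\pi_s)(x-t_s).$$
Summing and using Lemma 1, we see that no procedure with budget $B$ has larger prior mean ETP than $\delta^\Lambda$.

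**The gain of the oracle.** Put $W=\sum_{s\in A}(1-\pi_s)u_s$. Then $EW=B$ and $\operatorname{Var}W\le B$. Consider two rules that use threshold zero outside $A$.

- With thresholds $u_s$ on $A$, the EFP is $W$ and the ETP exceeds that of $\delta^\Lambda$ by $\lambda W$.
- With thresholds $t_s$ on $A$, the EFP is some $W'\le\min(B,W/2)$ and the ETP equals that of $\delta^\Lambda$.

If $W\le B$, the oracle uses the first rule. Otherwise it uses the second with probability $(W-B)/(W-W')\le2(W-B)/W$, and the first with the remaining probability. This respects the budget and gains at least $\lambda\{W-2(W-B)_+\}$. The prior mean of this quantity is
$$\lambda(B-E|W-B|)\ge\lambda(B-\sqrt B).\qquad∎$$

### A.3 Proofs of Corollaries 1 and 2

For concave $G$ and $u\ge t$, we have $G(t)\ge G(u)t/u$. Therefore
$$\frac{G(u)-G(t)}u\le\frac{1-t/u}{u}\le\frac1{4t}.$$
As in (A.2), LAWS has regret at most $M/4$; a location whose threshold exceeds one contributes no loss. For $t\le1/2$, equality holds for the uniform distribution on $[0,2t]$ and $u=2t$. Theorem 2 with $\lambda=M/(4B)$ now proves Corollary 1.

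The Gaussian class consists of mixtures of the concave functions $t\mapsto\Phi\{\mu-y(t)\}$. It is closed because the distributions on $[0,\infty]$ form a weakly compact set. Write $y=y(t)\ge1.5$ and $u=\bar\Phi(y-d)$. Then
$$G(u)-G(t)\le2\Phi(d/2)-1,$$
with equality for $\mu=y-d/2$ when $d\le2y$.

For $d\ge2y$, the ratio in (3.3) is at most one, because $2\Phi(d/2)-1\le\Phi(d/2)\le\Phi(d-y)$. For $d=1$ it is at least $\{2\Phi(1/2)-1\}/\bar\Phi(1/2)>1$. The maximum thus occurs at some $d<2y$, which proves (3.3).

Consequently
$$t\Lambda(t)=\max_d\,\{2\Phi(d/2)-1\}\frac{\bar\Phi(y)}{\bar\Phi(y-d)}.$$
This is nonincreasing in $y$ by the log-concavity of $\bar\Phi$, so it is nondecreasing in $t$.

The hazard $h=\phi/\bar\Phi$ satisfies $h(x)\ge x$ and $h(x)\sim x$. For $d\le1$, the maximand is therefore at most $\phi(0)\,d\,e^{-d(y-1)}\le\phi(0)/\{e(y-1)\}$. For $d\ge1$ it is at most $e^{-(y-1)}$. At $d=1/y$ it is asymptotic to $\phi(0)/(ey)$. This proves Corollary 2. ∎

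### A.4 Two lemmas for the step-up procedure

Assume (A1) from now on, and put $L=\log m$. Then
$$z_s\asymp\sqrt L,\qquad Z\asymp M/\sqrt L,\qquad M/L=o(Z),\qquad \sqrt M=o(Z).$$
Since $h(x)\sim x$, we have, uniformly in $s$ and in $u,u'\in[\pi_s/L,\ L^2\pi_s]$,
$$y(u)=\{1+o(1)\}z_s,\qquad y(u)-y(u')=\{1+o(1)\}\frac{\log(u'/u)}{z_s}.\tag{A.4}$$

Let $v$ be regular. We run Algorithm 1 with possibly random weights $\hat v$ such that, for some $\epsilon_m\to0$, the event
$$\mathcal E=\Big\{\max_s|\hat v_s/v_s-1|\le\epsilon_m\Big\}\quad\text{has probability at least }1-2/m^2.\tag{A.5}$$
Let $V$, $T$ and $R=V+T=\hat k$ be its numbers of false, true and total rejections. Let $V(x)$, $T(x)$ and $R(x)$ be the same counts for the fixed rule $p_s\le xv_s$. The bounds below are uniform in $Q$, but their constants may depend on $\epsilon$.

**Lemma 2.** *Fix $\epsilon\in(0,1)$. The following hold for large $m$.*

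*(a) There is a random variable $\Delta\ge0$ with $E\Delta=O(1)$ such that both $V$ and $\alpha R$ are at most $(1+\epsilon)\kappa T+\Delta$.*

*(b) If $0<x\le(1-\epsilon)\kappa\,ET(x)$, then $ET\ge ET(x)-O(1)$.*

**Proof.** (a) Choose $\alpha<\alpha_1<\alpha_2$ with $\alpha_2/(1-\alpha_2)=(1+\epsilon)\kappa$. On $\mathcal E$,
$$V\le V(\alpha_1R)\le\alpha_2R+\Delta_0,\qquad\Delta_0=\sum_{k\ge1}\{V(\alpha_1k)-\alpha_2k\}_+.$$
The count $V(\alpha_1k)$ is a sum of independent indicators with mean at most $\alpha_1k$. By the Chernoff bound, the means of the terms of $\Delta_0$ decay geometrically in $k$. Put $\Delta=\Delta_0/(1-\alpha_2)+mI(\mathcal E^c)$. Rearranging gives the bound on $V$. The bound on $\alpha R$ follows from $\alpha(1+\kappa)=\kappa$.

(b) Since $x\le\kappa M$, we have $\max_sxv_s\to0$. Thus
$$ER(x)\ge(1-\max_s\pi_s)x+\frac{x}{(1-\epsilon)\kappa}.$$
Because $1+1/\kappa=1/\alpha$, there is a constant $c>0$ with $x\le(1-\epsilon_m)\alpha(1-c)ER(x)$.

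Suppose that $\mathcal E$ holds and $R(x)\ge(1-c)ER(x)$. Then $k=R(x)$ satisfies $\min(\alpha k\hat v_s,\tau)\ge xv_s$ for every $s$. Hence $\hat k\ge k$ and $T\ge T(x)$.

By Chebyshev's inequality, the event $R(x)<(1-c)ER(x)$ has probability at most $1/\{c^2ER(x)\}$. On that event $T(x)\le ER(x)$. Therefore $ET\ge ET(x)-c^{-2}-2/m$. ∎

Let $\rho^\tau(v)$ be (4.1) with the numerator $\pi_s$ replaced by $\pi_s^\tau$. The inequality $\log_+x\le x/e$ gives
$$\rho^\tau(v)\le\frac{j\phi(0)}e\max_s\frac{\pi_s^\tau}{z_sv_s}=O(Z).\tag{A.6}$$

**Lemma 3.** *We have $T_\alpha^*(Q)-ET\le\rho^\tau(v)+o(Z)$.*

**Proof.** Fix $\epsilon\in(0,1/4)$. Take any separable rule with ETP $T'$ and sizes $u_s$ satisfying $\sum_s(1-\pi_s)u_s\le\kappa T'$. By Lemma 1(a), it suffices to show that
$$T'-ET\le\rho^\tau(v)+C\epsilon Z+o(Z)$$
for an absolute constant $C$. We may assume that $T'\ge\epsilon Z$. Put $x=(1-2\epsilon)\kappa T'$ and $t_s=xv_s$. Then
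$$\frac1x\sum_su_s\le\frac{1+o(1)}{1-2\epsilon}.\tag{A.7}$$

The set $D=\{s:u_s>Lt_s\}$ has $v$-mass $O(1/L)$ by (A.7). By regularity, $\sum_{s\in D}\pi_s=O(M/L)$.

Against a mean $\mu$, a test of size $u_s$ has power at most $\Phi\{|\mu|-y(u_s)\}$. The test $p_s\le t_s$ has power at least $\Phi\{|\mu|-y(t_s/j)\}$. For $s\notin D$, (A.4) gives
$$d_s:=\{y(t_s/j)-y(u_s)\}_+=\{1+o(1)\}\frac{\log_+(ju_s/t_s)}{z_s}=O\Big(\frac{\log L}{\sqrt L}\Big).$$

*A multiplicative comparison.* Uniformly in $a$ and in $s\notin D$,
$$\Phi(a+d_s)\le\{1+o(1)\}\Phi(a)+1/L.$$
If $a+d_s\le-\sqrt{2\log L}$, the left side is at most $1/L$. Otherwise, the bound $(\log\Phi)'(r)\le1+(-r)_+$ shows that
$$\log\Phi(a+d_s)-\log\Phi(a)\le d_s\big(1+d_s+\sqrt{2\log L}\big)=o(1).$$
Integrating over $Q_s$ and summing gives $T'\le\{1+o(1)\}ET(x)+O(M/L)$. Since $T'\ge\epsilon Z$, it follows that $ET(x)\ge\{1-o(1)\}T'$. Lemma 2(b) therefore applies, and $ET\ge ET(x)-O(1)$.

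*An additive comparison.* Let $s\notin D$. If $|\mu|<z_s/2$, the competing test has power at most $\bar\Phi(z_s/3)\le1/L$. If $|\mu|\ge z_s/2$, its advantage over the test $p_s\le t_s$ is at most $\phi(0)d_s$. Also,
$$\pi_s^\tau=\pi_s\int\eta(\mu)\,dQ_s(\mu),\qquad\eta(\mu)=\frac{P_\mu(p\le\tau)-\tau}{1-\tau}\in[0,1],$$
and $\eta(\mu)\to1$ as $|\mu|\to\infty$. Hence $\pi_sQ_s(|\mu|\ge z_s/2)\le\{1+o(1)\}\pi_s^\tau$, and
$$T'-ET(x)\le\{1+o(1)\}\phi(0)\sum_s\frac{\pi_s^\tau}{z_s}\log_+\frac{ju_s}{xv_s}+O(M/L).$$
Write $u_s=b_s\sum_{s'}u_{s'}$ for a probability vector $b$. By (A.7), the logarithm is at most $\log_+(jb_s/v_s)+C\epsilon$. With (A.6), this proves the claim. ∎

### A.5 Proof of Theorem 3

**Part (a).** Put
$$q=j/e<1,\qquad T_0=(1-q/2)M,\qquad x_0=\kappa T_0,\qquad t_s=x_0v_s^*,\qquad\mu_s=y(t_s/j).$$
Independently at each location, let $Q_s$ be a point mass at $\infty$ with probability $1-q$. Otherwise let it be a point mass at $\mu_s$, with a fair random sign when $j=2$.

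Under the averaged alternative, the likelihood ratio increases with $X$ if $j=1$ and with $|X|$ if $j=2$. The most powerful test of size $u$ is thus $p\le u$, and its power $\bar G_s(u)$ is concave. We have
$$\bar G_s(t_s)=1-q/2+O\{\bar\Phi(2\mu_s)\},\qquad\bar G_s'(t_s)=\{1+o(1)\}\frac qj\,e^{\mu_s^2/2}.$$
Since $t_s/j\sim\phi(0)e^{-\mu_s^2/2}/z_s$, it follows that
$$w_s\bar G_s'(t_s)=\{1+o(1)\}\rho^*/x_0\quad\text{uniformly in }s.$$

Let $\bar T\le M$ be the prior mean ETP of a marginally valid procedure. Lemma 1 gives sizes $u_s$ with
$$\bar T\le\sum_s\pi_s\bar G_s(u_s),\qquad\sum_s(1-\pi_s)u_s\le\kappa\bar T+o(M).$$
Bound each $\bar G_s$ by its tangent at $t_s$, and use $\sum_s(1-\pi_s)t_s=\kappa T_0+o(M)$. This gives
$$\bar T-T_0\le\frac{\rho^*}{T_0}(\bar T-T_0)+o(Z).$$
As $\rho^*/T_0\to0$, we conclude that
$$\bar T\le T_0+o(Z).\tag{A.8}$$

Now fix $\epsilon\in(0,1)$. Where the mean is infinite, the oracle rejects only infinite observations. Elsewhere it uses the one-sided test in the correct direction with size $e^{1-\epsilon}t_s/j$. By (A.4), this test has power
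$$\tfrac12+\{1-\epsilon+o(1)\}\phi(0)/z_s.$$
The EFP of this rule has prior mean at most $e^{-\epsilon}\kappa T_0$. Its ETP has prior mean $T_0+\{1-\epsilon+o(1)\}\rho^*$.

Both quantities are sums of independent terms in $[0,1]$, so their prior variances are $O(M)$. By Chebyshev's inequality, the constraint $\mathrm{EFP}\le\kappa\,\mathrm{ETP}$ fails with prior probability $O(1/M)$. Since the ETP never exceeds $M$,
$$E\,T_\alpha^*(Q)\ge T_0+\{1-\epsilon+o(1)\}\rho^*-O(1).$$
Subtract (A.8) and let $\epsilon\to0$.

**Part (b).** We use the standard leave-one-out argument, in a form that also serves Theorem 4. Let the weights depend on the data at most through the indicators $I(p_s>\tau)$. Write $R^{(s)}\ge1$ and $\hat v^{(s)}$ for the quantities obtained when $p_s$ is set to zero. They are independent of $(\theta_s,p_s)$, and they equal $R$ and $\hat v$ whenever $s$ is rejected. Hence
$$\mathrm{FDR}\le\sum_sE\,\frac{I\{\theta_s=0,\ p_s\le\alpha R^{(s)}\hat v_s^{(s)}\}}{R^{(s)}}\le\alpha\sum_sE\hat v_s^{(s)}.\tag{A.9}$$
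For regular deterministic weights, the right side is $\alpha$. Marginal validity follows from Lemma 2(a), since $\epsilon$ is arbitrary and $ET\le M$. Lemma 3 and $\rho^\tau(v)\le\rho(v)$ give the upper bound on the regret.

For the lower bound, let $b$ attain (4.1). The set $D=\{s:b_s>Lv_s\}$ has $v$-mass $v(D)\le1/L$. By regularity and Jensen's inequality, it contributes at most
$$O(Z)\,v(D)\log\{j/v(D)\}=o(Z)$$
to (4.1). Put
$$A=\{s:v_s/j<b_s\le Lv_s\},\qquad T_0=M-\tfrac12\sum_{s\in A}\pi_s,\qquad x_0=\kappa T_0.$$
Let the non-null mean be $y(x_0v_s/j)$ on $A$ and $\infty$ elsewhere.

The oracle uses one-sided tests of size $x_0b_s$ on $A$, and rejects only infinite observations elsewhere. Its EFP is at most $x_0$ and its ETP is at least $T_0$, so it meets the constraint. By (A.4),
$$T_\alpha^*(Q)\ge T_0+\rho(v)-o(Z).\tag{A.10}$$
Again by (A.4), for every fixed $r\ge1$,
$$ET(rx_0)\le T_0+\phi(0)Z\log r+o(Z).\tag{A.11}$$

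Fix $\epsilon\in(0,1)$. By the inequalities of Markov and Chebyshev, with probability $1-O(1/M)$ the event $\mathcal E$ holds together with
$$\Delta\le\epsilon x_0,\qquad\sum_s\theta_s\le4T_0,\qquad T(18x_0)\le(1+\epsilon)T_0.$$
On this event, $T\le T(\hat x)$ for $\hat x=(1+\epsilon)\alpha R$. Lemma 2(a) and $T\le4T_0$ give $\hat x\le18x_0$. Hence $T\le(1+\epsilon)T_0$, and a second application of Lemma 2(a) gives $\hat x\le(1+\epsilon)^4x_0$.

By the Cauchy–Schwarz inequality, the complementary event contributes $O(\sqrt M)$ to $ET$. Thus (A.11) gives
$$ET\le T_0+4\epsilon\phi(0)Z+o(Z).$$
Compare with (A.10) and let $\epsilon\to0$.

**Part (c).** The upper bound follows from $\log_+x\le x/e$.

For the lower bound, write $J=\sum_sv_s^*\log(v_s^*/v_s)$. Include each location in a set $A$ independently with probability $q=j/e$. The logarithms in $J$ are bounded and $\max_sv_s^*\to0$. By Chebyshev's inequality, some realization of $A$ satisfies
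$$v^*(A)=q+o(1),\qquad\sum_{s\in A}v_s^*\log(v_s^*/v_s)=qJ+o(1).$$
Take $b=v^*I_A/v^*(A)$ in (4.1) and use $\log_+\ge\log$. This gives
$$\rho(v)\ge\phi(0)Z\{q\log(j/q)+qJ+o(1)\}=\rho^*\{1+J+o(1)\}.\qquad∎$$

### A.6 Proof of Theorem 4

Put $Z^\tau=\sum_s\pi_s^\tau/z_s\le Z$ and $v_s=\pi_s^\tau/(z_sZ^\tau)$. These weights are regular because $c_0\pi\le\pi^\tau\le\pi$.

By Hoeffding's inequality and a union bound, with probability at least $1-2/m^2$ the untruncated estimator satisfies
$$|\hat\pi_s-(K\pi^\tau)_s|^2\le\frac{3\log m}{2(1-\tau)^2}\sum_{s'}K(s,s')^2\qquad\text{for all }s.$$
On this event, (A2) gives $\hat\pi_s/\pi_s^\tau\to1$ uniformly. The truncation is then inactive, and $\log\hat\pi_s/\log\pi_s\to1$ uniformly. Hence the weights (4.2) satisfy (A.5).

Lemma 2(a) gives the bound on the EFP. Lemma 3 and (A.6) give
$$T_\alpha^*(Q)-ET\le\frac{j\phi(0)}eZ^\tau+o(Z)\le\{1+o(1)\}\rho^*.$$

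Finally, $\hat v_s^{(s)}$ has the conditional distribution of $\hat v_s$ given $p_s\le\tau$, an event of probability at least $\tau$. Since $\hat v_s\le1$,
$$E\hat v_s^{(s)}\le(1+\epsilon_m)v_s+\frac2{\tau m^2}.$$
Substituting in (A.9) gives $\mathrm{FDR}\le\alpha+o(1)$. ∎
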